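\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Generalized Ely--V\"alim\"aki Equilibrium in Multimarket Contact:\\ A Blockwise Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the multimarket contact theorem of Iwasaki, Sekiguchi, Yamamoto, and Yokoo.
Two players repeatedly play $M$ identical prisoners' dilemmas and observe private binary signals that are independent across markets.
The theorem says that, if two explicit numbers satisfy $\overline{Y}^d>\underline{Y}^d$ and the players are patient enough, a two-state strategy that punishes in only $d$ markets forms a belief-free equilibrium with these two continuation payoffs.
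We observe that the strategy applies a single rule to each of $d+1$ \textit{blocks} of markets, at both states.
One identity then verifies both payoffs and all incentive constraints, with the original threshold on the discount factor.
A second identity shows that the two payoffs are extreme among symmetric two-state belief-free equilibria that prescribe the same actions and are \textit{partially indifferent}.
No value equations are solved and no matrix is inverted.
\end{abstract}

\section{Introduction}

Why can two firms that monitor each other only privately collude better when they meet in several markets?
Model each market as a repeated prisoners' dilemma (PD).
If the markets are identical and actions are observed, linking them does not raise the best per-market profit \citep{bw}.
If signals are noisy, punishment is sometimes triggered by mistake, and linking can make such mistakes less costly.

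Under private monitoring, the benchmark for one market is the belief-free strategy of \citet{ev}, called EV.
\citet{isyy}, henceforth ISYY, introduced the \textit{generalized EV} (gEV) strategy for $M$ markets.
It has two states and defects in only $d$ markets when it punishes.
Their main theorem gives a condition under which gEV is an equilibrium for patient players.
The players then bear the single-market cost of noise $d+1$ times rather than $M$ times.
ISYY also show that this payoff is the best possible within the two-state equilibria they call partially indifferent.

The original proof, which is the only one we know, treats the two states separately.
For existence, it solves four value equations, computes the deviation payoffs at each state, and checks them by a monotonicity argument at one state and a convexity argument at the other.
For optimality, it first derives the functional form of the transition probabilities and then estimates the payoff, again once per state.

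The goal of this paper is a simpler proof of the same statements.
We group the markets into $d+1$ blocks and attach to each block and state one number, always given by the same formula.
Both equilibrium payoffs and all four parameters of gEV are read off from these numbers.
Existence reduces to the fact that the running averages of a geometric sequence are monotone (Theorem~\ref{thm:existence}).
Both payoff bounds follow by averaging the equilibrium conditions with weights of either sign, without determining the transition probabilities (Theorem~\ref{thm:bounds}).
The proofs use no outside result.

Finally, when every block is a single market, the same argument gives ISYY's two theorems on the \textit{simplified EV} strategy and total indifference (Proposition~\ref{prop:sev}).

\section{Model}

In each period $t=0,1,\ldots$, each of two players picks an action in $\{C,D\}^M$, one coordinate per market.
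Her expected stage payoff is the sum over markets of her entries in the matrix
\begin{center}
\begin{tabular}{|c|c|c|}\hline
 & $C$ & $D$\\\hline
$C$ & $1,\,1$ & $-y,\,1+x$\\\hline
$D$ & $1+x,\,-y$ & $0,\,0$\\\hline
\end{tabular}
\end{center}
where $x,y>0$. (The usual condition $x-y<1$ will not be needed.)
Period $t$ has weight $(1-\delta)\delta^t$, where $\delta\in(0,1)$.

In each market a player privately sees a signal, $g$ or $b$, about her opponent's action there.
Whatever she does herself, it is correct ($g$ for $C$, $b$ for $D$) with probability $p\in(1/2,1)$ and wrong with probability $q=1-p$.
Given the current actions, signals are independent across markets and independent of the past.
The two players' signals within a market may be correlated.
We write $\Prob_a$ and $\E_a$ for probability and expectation over player~2's signal vector $\omega\in\{g,b\}^M$ when player~1 chooses $a$.
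A strategy maps a player's own past actions and signals to a distribution over actions.

\subsection{Belief-Free Equilibrium}

\begin{definition}[Two-State Automaton]
A two-state automaton has states $R$ and $P$ and starts at $R$.
At state $s$ it plays an action $a^s$ and, on observing $\omega$, moves to the other state $\bar s$ with probability $\xi_s(\omega)\in[0,1]$.
\end{definition}

Both players use the same automaton, so it is enough to consider player~1.

\begin{definition}[Belief-Free Equilibrium]
The automaton forms a belief-free equilibrium if following it from either state is a best response, among all strategies, to an opponent who follows it from either state.
The resulting payoff against state $s$ is the value $V_s$.
The payoff from playing $a$ once and then following the automaton is $V_s(a)$.
\end{definition}

This is the criterion ISYY use for automata.
After any private history, the continuation strategy is a lottery over the two states.
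Hence the criterion implies that every continuation strategy is optimal against every continuation strategy of the opponent, as the general definition of \citet{eho} requires.

Let $u_s(a)$ be the stage payoff of $a$ against $a^s$.
Given an automaton and any two numbers $V_R,V_P$, define the \textit{transfer} and the \textit{loss} at state $s$ by
\begin{equation}\label{eq:loss}
T_s(\omega)=\frac{\delta}{1-\delta}(V_{\bar s}-V_s)\,\xi_s(\omega),
\qquad
L_s(a)=V_s-u_s(a)-\E_a[T_s].
\end{equation}
The following criterion is standard, and we prove it for completeness.

\begin{lemma}\label{lem:criterion}
The automaton forms a belief-free equilibrium with values $V_R,V_P$ if and only if $L_s\ge0$ and $L_s(a^R)=L_s(a^P)=0$ for both $s$.
In that case $V_s(a)=V_s-(1-\delta)L_s(a)$.
\end{lemma}

\begin{proof}
With $s'$ denoting player~2's next state, Eq.~\ref{eq:loss} says that
\[
(1-\delta)u_s(a)+\delta\,\E[V_{s'}\mid s,a]=V_s-(1-\delta)L_s(a).
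\]
In an equilibrium the left side is $V_s(a)$, which is at most $V_s$ and equals $V_s$ at $a^R$ and $a^P$.
Conversely, let player~1 use any strategy.
Apply the identity in period $t$, take expectations, multiply by $\delta^t$, and sum.
The values telescope, so her payoff is $V_{s_0}-(1-\delta)\sum_t\delta^t\,\E[L_{s_t}(a_t)]$.
This is at most $V_{s_0}$, with equality if she plays only $a^R$ and $a^P$.
\end{proof}

\section{Generalized EV Equilibrium and Partial Indifference}

Fix $M\ge2$ and $d\in\{1,\ldots,M-1\}$.
Put $n=M-d$, $A=\{1,\ldots,n\}$, and $B=\{n+1,\ldots,M\}$.
Unless stated otherwise, $a^R$ cooperates everywhere, and $a^P$ cooperates in $A$ and defects in $B$.
The two target payoffs are
\[
\overline{Y}^d=M-(d+1)\frac{qx}{p-q},
\qquad
\underline{Y}^d=n+d\,\frac{qy}{p-q}+\frac{np^nx}{p^n-q^n}.
\]

\begin{definition}[gEV Strategy, ISYY]\label{def:gev}
Suppose $\overline{Y}^d>\underline{Y}^d$ and let $\kappa=(1-\delta)/\{\delta(\overline{Y}^d-\underline{Y}^d)\}$.
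The gEV strategy is the automaton with actions $a^R,a^P$ and
\begin{align*}
\xi_R(\omega)&=\kappa\Big(\frac{x}{p-q}\,|\{k\in B:\omega_k=b\}|+\frac{x}{(p-q)q^{n-1}}\,\one[\omega_k=b\text{ for all }k\in A]\Big),\\
\xi_P(\omega)&=\kappa\Big(\frac{y}{p-q}\,|\{k\in B:\omega_k=g\}|+\frac{nx}{p^n-q^n}\,\one[\omega_k=g\text{ for all }k\in A]\Big).
\end{align*}
\end{definition}

These numbers are nonnegative, and the largest of them is $\kappa H$, where
\[
H=\max\Big\{\frac{(d+q^{1-n})x}{p-q},\ \frac{dy}{p-q}+\frac{nx}{p^n-q^n}\Big\}.
\]
So they are probabilities exactly when $\delta\ge\underline\delta$, where $\underline\delta=H/(H+\overline{Y}^d-\underline{Y}^d)\in(0,1)$.
This is the threshold in ISYY's proof of their main result (their Theorem~2), which we now state.

\begin{theorem}\label{thm:existence}
If $\overline{Y}^d>\underline{Y}^d$, then for every $\delta\in[\underline\delta,1)$ the gEV strategy forms a belief-free equilibrium with $V_R=\overline{Y}^d$ and $V_P=\underline{Y}^d$.
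\end{theorem}

The proof will also show that this equilibrium has the following property.

\begin{definition}[Partial Indifference, ISYY]
An equilibrium is $d$-partially indifferent if, for both $s$, $V_s(a)$ depends only on the coordinates of $a$ in $A$.
Equivalently, $L_s(a)$ depends only on those coordinates.
\end{definition}

We first set up the notation shared by the two proofs below, which are otherwise independent.
Partition the markets into $d+1$ \textit{blocks}: the set $A$ and the singletons $\{k\}$ with $k\in B$.
Fix the opponent's state $s$, and for each block $K$ put
\[
(r,m_K)=\begin{cases}(p/q,\ 1)&\text{if }s=R,\\ (q/p,\ |K|)&\text{if }s=P,\end{cases}
\qquad\qquad
\tau_K=\frac{c_K\,m_K}{1-r^{m_K}}.
\]
Here $c_K$ is the stage gain from one defection in $K$, which is $x$ where the opponent cooperates and $y$ where he defects.
Let $U_K$ be the event that the signals in $K$ are all bad (if $s=R$) or all good (if $s=P$).
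Each defection in $K$ multiplies the probability of $U_K$ by $r$.
Explicitly:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
$s$ & $K$ & $c_K$ & $\tau_K$ & $\Prob_{a^R}(U_K)$\\\hline
$R$ & any block & $x$ & $-qx/(p-q)$ & $q^{|K|}$\\
$P$ & $\{k\}\subseteq B$ & $y$ & $py/(p-q)$ & $p$\\
$P$ & $A$ & $x$ & $np^nx/(p^n-q^n)$ & $p^n$\\\hline
\end{tabular}
\end{center}
Write $Y_R=\overline{Y}^d$ and $Y_P=\underline{Y}^d$, and let $j_K$ be the number of defections of an action $a$ in $K$.
Since $u_R(a^R)=M$ and $u_P(a^R)=n-dy$, the table gives
\begin{equation}\label{eq:sums}
u_s(a)=u_s(a^R)+\sum_K c_K\,j_K,
\qquad
Y_s=u_s(a^R)+\sum_K\tau_K .
\end{equation}

The next theorem combines Theorems 3, 4, and 5 of ISYY.

\begin{theorem}\label{thm:bounds}
Let $\delta\in(0,1)$.
If a two-state automaton with the actions $a^R,a^P$ above forms a $d$-partially indifferent belief-free equilibrium, then
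$\underline{Y}^d\le V_P<V_R\le\overline{Y}^d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:criterion}, $V_s=u_s(a^s)+\E_{a^s}[T_s]$.
If $V_R\le V_P$, then $T_R\ge0\ge T_P$, so $V_R\ge M>n\ge V_P$, a contradiction.
Hence $V_R>V_P$ and $T_R\le0\le T_P$.

Fix $s$.
In each block $K$, give weight $\theta_K=1/(1-r^{m_K})$ to defecting in exactly its first $m_K$ markets, and weight $1-\theta_K$ to cooperating throughout.
Multiply across blocks to get weights $w(a)$ on actions.
They sum to one, but some are negative.
Nevertheless, they give every signal vector a nonnegative weight:
\[
\sum_a w(a)\,\Prob_a(\omega)=\Prob_{a^R}(\omega)\prod_K(1-\theta_K+\theta_K\lambda_K)
=\Prob_{a^R}(\omega)\prod_K\frac{\lambda_K-r^{m_K}}{1-r^{m_K}}\ \ge\ 0 .
\]
Here $\lambda_K$ is the likelihood ratio of $\omega$ under the $m_K$ defections relative to cooperation.
It is a product of $m_K$ factors, each $r$ or $1/r$.
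It is therefore at most $r^{m_K}$ if $r>1$ and at least $r^{m_K}$ if $r<1$, which gives the inequality.

Now average $V_s=u_s(a)+\E_a[T_s]+L_s(a)$ with the weights $w$.
As $\theta_Kc_Km_K=\tau_K$, Eq.~\ref{eq:sums} shows that $u_s$ averages to $Y_s$.
The loss depends only on the play in $A$ and vanishes under cooperation there.
So, with $a'$ the action that defects only in the first $m_A$ markets of $A$,
\begin{equation}\label{eq:dual}
V_s-Y_s=\sum_a w(a)\,\E_a[T_s]+\theta_A\,L_s(a').
\end{equation}
The first term on the right is a nonnegative combination of values of $T_s$, and $L_s(a')\ge0$.
At $R$ we have $T_R\le0$ and $\theta_A<0$, so $V_R\le Y_R$.
At $P$ we have $T_P\ge0$ and $\theta_A>0$, so $V_P\ge Y_P$.
\end{proof}

The upper bound holds even if $a^P$ is arbitrary.
Indeed $u_P(a^P)\le M$ always, so the first step still gives $V_R\ge V_P$, and the argument at $R$ does not involve $a^P$.

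\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Take $V_s=Y_s$ in Eq.~\ref{eq:loss}, so that $T_R=-\xi_R/\kappa$ and $T_P=\xi_P/\kappa$.
Comparing Definition~\ref{def:gev} with the last two columns of the table, we see that at both states
\[
T_s=\sum_K\tau_K\,\frac{\one[U_K]}{\Prob_{a^R}(U_K)},
\qquad\text{and so}\qquad
\E_a[T_s]=\sum_K\tau_K\,r^{j_K}.
\]
For $j\ge1$, let $\mu_j=(1-r^j)/\{j(1-r)\}$, the average of $1,r,\ldots,r^{j-1}$.
By Eq.~\ref{eq:sums} and the definition of $\tau_K$,
\begin{equation}\label{eq:main}
L_s(a)=\sum_K\big\{\tau_K(1-r^{j_K})-c_K\,j_K\big\}
=\sum_{K:\,j_K\ge1}c_K\,j_K\Big(\frac{\mu_{j_K}}{\mu_{m_K}}-1\Big).
\end{equation}
The averages $\mu_j$ are positive, and they increase in $j$ if $r>1$ and decrease if $r<1$.
In either case $\mu_{m_K}$ is the least of $\mu_1,\ldots,\mu_{|K|}$, so $L_s\ge0$.
A singleton block contributes nothing, since $j_K\ge1$ forces $j_K=m_K=1$.
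Thus $L_s$ depends only on the play in $A$ and vanishes at $a^R$ and $a^P$.
By Lemma~\ref{lem:criterion}, gEV is a $d$-partially indifferent belief-free equilibrium with values $Y_R$ and $Y_P$.
\end{proof}

Together, the theorems show that the class in Theorem~\ref{thm:bounds} is nonempty for some $\delta$ if and only if $\overline{Y}^d>\underline{Y}^d$.
The EV payoff in one market is $V^{EV}=1-qx/(p-q)$, so
\[
\overline{Y}^d-MV^{EV}=(M-d-1)\frac{qx}{p-q}.
\]
The gEV equilibrium therefore beats the benchmark exactly when $d\le M-2$.
For example, $M=3$, $d=1$, $p=0.9$, and $x=y=1/4$ give $\overline{Y}^d=2.9375$, $\underline{Y}^d=2.5375$, and $\underline\delta=275/307<0.9$, while $3V^{EV}=2.90625$.

\subsection{sEV Equilibrium and Total Indifference}

Now let $d=M$, so that $A$ is empty and the blocks are the $M$ singletons.
Eq.~\ref{eq:sums} defines $Y_R=MV^{EV}$ and $Y_P=Mqy/(p-q)$.
The simplified EV (sEV) strategy is Definition~\ref{def:gev} with these two payoffs and with the terms for $A$ deleted; for $M=1$ it is EV.
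An equilibrium is \textit{totally indifferent} if $V_s(a)$ does not depend on $a$.
The following statement contains Theorems 1 and 6 of ISYY.

\begin{proposition}\label{prop:sev}
If $\delta\,[\,p-q-q(x+y)+\max\{x,y\}\,]\ge\max\{x,y\}$, then sEV forms a totally indifferent belief-free equilibrium with $V_R=MV^{EV}$.
For any $\delta$, every totally indifferent belief-free equilibrium formed by a two-state automaton with $a^R=(C,\ldots,C)$ has $V_R\le MV^{EV}$.
\end{proposition}

\begin{proof}
Here $H=M\max\{x,y\}/(p-q)$, and the hypothesis rearranges to $(1-\delta)H\le\delta(Y_R-Y_P)$.
So $Y_R>Y_P$ and the $\xi_s$ are probabilities.
Eq.~\ref{eq:main} gives $L_s\equiv0$, and Lemma~\ref{lem:criterion} applies.
For the bound, $V_R\ge V_P$ as noted after Theorem~\ref{thm:bounds}, so $T_R\le0$.
Total indifference gives $L_R\equiv0$, so Eq.~\ref{eq:dual} holds at $R$ without its last term, and $V_R\le Y_R$.
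\end{proof}

\section{Discussions}

The block description explains the constants in the theorem.
Each block carries one transfer, a fine at $R$ or a bonus at $P$, which is paid on the event $U_K$.
Its size just offsets the deviation that is hardest to deter.
At $R$, successive defections raise the chance of the fine by larger and larger amounts, so that deviation is a single defection.
At $P$, they lower the chance of the bonus by smaller and smaller amounts, so it is defection throughout the block.
This is the choice of $m_K$.
At $R$ the expected fine is $qx/(p-q)$ whatever the size of the block, so the factor $d+1$ in $\overline{Y}^d$ simply counts the blocks.

It also shows which steps of the original proof can be dropped.
Eq.~\ref{eq:main} replaces the four value equations, the two computations of deviation payoffs, and the two separate sign arguments.
The underlying property of geometric sequences is the one ISYY use.
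It cannot be avoided, because Eq.~\ref{eq:main} is the exact loss from each action.
For the bounds, ISYY first show that the transition probabilities are affine in the number of bad signals from $B$.
That step rests on the invertibility of a $2^{M-1}\times2^{M-1}$ signal matrix, which their appendix proves by induction.
Eq.~\ref{eq:dual} needs only the sign of the transfers, so this step disappears and the two bounds have one proof.

\subsection{Related literature}

The model, the gEV strategy, partial indifference, and the statements of Theorems~\ref{thm:existence} and~\ref{thm:bounds} and Proposition~\ref{prop:sev} are due to ISYY.
Our theorem references are to the full text of their 2020 paper; an earlier preprint version studies a related strategy with different payoffs.
The contribution here is the proof, namely the uniform treatment of blocks and states in Eq.~\ref{eq:main} and the product weights behind Eq.~\ref{eq:dual}.

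Belief-free constructions go back to \citet{piccione} and \citet{ev}.
Viewing continuation payoffs as fines at a good state and bonuses at a bad state is the method of \citet{eho}, in the spirit of the linear programs of \citet{fl}; see \citet{olszewski} for an exposition.
Lemma~\ref{lem:criterion} is an instance of that method, and our weights $w$ amount to an explicit dual solution of such a program.

Punishing only when all signals are bad, at a cost set by one likelihood ratio, is an idea of \citet{amp}, who pool signals over periods.
\citet{matsushima} and \citet{ko} study the gains from pooling over markets under public monitoring.
Likelihood-ratio estimates also end ISYY's proofs of the two bounds, and they reappear here in the nonnegativity of the signal weights.

Totally indifferent strategies are closely related to the equalizers in the theory of zero-determinant strategies \citep{pd}.
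Telescoping arguments like that of Lemma~\ref{lem:criterion} are common there \citep{hts}.
Equalizers have been studied with observation errors by \citet{hrz} and in simultaneous games by \citet{ueda}.

\section{Conclusions}

We reproved the gEV theorem with its original hypothesis, payoffs, and discount threshold, together with the matching bounds for partially indifferent two-state equilibria.
Once the markets are grouped into blocks, existence and optimality each rest on one identity that covers both states.
The bounds use partial indifference to remove the losses from deviations in $B$, so they say nothing about equilibria without that property.
ISYY's question about optimality in wider classes is not addressed here.

\end{document}
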